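# ASYMPTOTICALLY EFFICIENT SELECTION OF AUTOREGRESSIVE MOVING AVERAGE MODELS FOR A GAUSSIAN LINEAR PROCESS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

Let $\{x_t\}$ be a stationary Gaussian process whose spectral density is bounded, bounded away from zero and not rational. Shibata's bound for autoregressions has a counterpart $L_n^*$ for ARMA models. It is the least value of the variance term, asymptotically $(p+q)\sigma^2/n$, plus the approximation error of an ARMA$(p,q)$ predictor truncated at a lag $K_n=o(n/\log n)$. Suppose that the inverse moving average roots are confined to $\Omega_{p+q}$, where the $\Omega_k$ are increasing, conjugation invariant subsets of the unit disc containing 0. Let $J_k$ be the number of hyperbolic discs of a fixed radius needed to cover $\Omega_k$, and put $\nu=\limsup J_k/k$. We prove that some estimate has excess prediction error at most $(1+o_p(1))L_n^*$ for every such process if and only if $\nu=0$. For given spectral bounds, the best attainable multiple of $L_n^*$ is of order $\log(2+\nu)$, and it is never below one. The error is measured on an independent realization. No identifiability condition is used.

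*Key words and phrases.* ARMA models, prediction, efficiency, model selection, metric entropy, Carleson measure.

## 1. Introduction

Shibata (1980) studied autoregressions fitted to a Gaussian process of infinite order. He showed that Akaike's criterion asymptotically achieves the best balance between the approximation error and a cost of $\sigma^2/n$ for each parameter. His theorem has been carried over to other criteria by Bhansali (1986), to prediction of the observed realization by Ing and Wei (2005), and to weakly dependent nonlinear processes by Jirak and Köstenberger (2024). In all these papers the candidates are autoregressions.

Moving average terms are used because a ratio of polynomials can be a far more economical approximation than a polynomial; see Hannan (1987). One therefore wants to know whether the same balance can be achieved over all ARMA$(p,q)$ models, at the same cost for each parameter.

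The available results for these models are of a different kind. Hannan (1980) obtained consistent estimates of a true finite order, and Findley (1985) studied the bias correction in Akaike's criterion for fixed approximating models. Bardet, Kare and Kengne (2021) proved efficiency results for a finite family containing the true model. Stamouli, Ziemann and Pappas (2024) bounded the prediction error for a given order, up to a constant factor. The entropy methods of Barron, Birgé and Massart (1999) apply to nonlinear models, but they also lose a constant factor. We know of no earlier theorem with constant one for ARMA models of growing order. The difficulty is that these models are curved and singular: poles and zeros may almost cancel, and the information matrix then has no useful lower bound.

We show that the answer is determined by one geometric quantity, the hyperbolic size of the region allowed for the moving average roots. For example, let the inverse roots in a model with $k=p+q$ parameters be restricted to $|\lambda|\le 1-d_k$. Then the ARMA bound is attainable for all the processes described above if and only if $kd_k\to\infty$. If only invertibility is required, no fixed multiple of the bound is attainable by any method.

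Section 2 defines the bound. Section 3 gives a lower bound which applies to all estimates. In Section 4 we construct a selection which attains the bound whenever this is possible. It consists of local ARMA fits, one linear regression step for each fit, and Shibata's criterion with a small correction. For linear models in Gaussian noise, Akaike's penalty is known to tolerate $e^{o(k)}$ models of dimension $k$ (Birgé and Massart (2007)). The new point is that, when $\nu=0$, an ARMA model with $k$ parameters can be covered by $e^{o(k)}$ pieces, each of which is nearly flat even at its singular points.

## 2. Rational predictors and the bound for their error

Consider a stationary process satisfying

$$A(B)x_t=e_t,\qquad A(z)=1+a_1z+a_2z^2+\cdots,$$

where $B$ is the backward shift and the innovations $e_t$ have variance $\sigma^2>0$.

For a power series $g$ with real, square summable coefficients, let $\|g\|$ be the Euclidean norm of the coefficients. Let $\|g\|_\infty$ be the supremum of $|g|$ on the open unit disc $\mathbb D$, and put

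$$\|g\|_R^2=E(g(B)x_t)^2=\frac{\sigma^2}{2\pi}\int_0^{2\pi}|g(e^{i\omega})/A(e^{i\omega})|^2\,d\omega .$$

A filter $G$ with $G(0)=1$ defines the predictor $(1-G(B))y_t$ of $y_t$, where $\{y_t\}$ is an independent copy of $\{x_t\}$. Its mean squared error is $\sigma^2+\|G-A\|_R^2$. As in Shibata (1980), the second term is the loss.

For $\Omega\subset\mathbb D$, let $J(\Omega)\le\infty$ be the least number of discs

$$\{\lambda:\ |\lambda-\mu|\le\tfrac12|1-\bar\mu\lambda|\},\qquad\mu\in\mathbb D,\tag{2.1}$$

which cover $\Omega$. These discs all have the same hyperbolic radius.

**Assumptions.**

(A.1) $\{x_t\}$ is Gaussian with mean zero, and $c^{-1}\le|A(z)|\le c$ on $\mathbb D$ for a constant $c>1$.

(A.2) The integers $K=K_n$ satisfy $K\to\infty$ and $K(\log n)/n\to0$.

(A.3) The sets $\Omega_k$ are invariant under complex conjugation, and $0\in\Omega_1\subset\Omega_2\subset\cdots\subset\mathbb D$.

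(A.4) $A$ is not a rational function.

Shibata's conditions on the process are that $\sum|a_j|<\infty$ and that $A$ has no zero in the closed disc. They imply the bounds in (A.1) for some $c$. Under (A.1),

$$\sigma c^{-1}\|g\|\le\|g\|_R\le\sigma c\|g\|.\tag{2.2}$$

Put

$$N=n-K,\qquad J_k=J(\Omega_k),\qquad \nu=\limsup_{k\to\infty}J_k/k .$$

Let $\Theta_{p,q}$ be the set of real polynomials $\theta(z)=\prod_{i=1}^q(1-\lambda_iz)$ with all $\lambda_i\in\Omega_{p+q}$. We call the $\lambda_i$ the inverse roots. Let $\Phi_p$ be the set of all real polynomials $\phi$ of degree at most $p$ with $\phi(0)=1$.

Write $T$ for the truncation of a power series after degree $K$. Thus $T(\phi/\theta)$ is the ARMA prediction filter restricted to the last $K$ observations.

**DEFINITION 2.1.**

$$L_n^*=\inf\big\{(p+q)\sigma^2/N+\|T(\phi/\theta)-A\|_R^2:\ 1\le p+q\le K,\ \phi\in\Phi_p,\ \theta\in\Theta_{p,q}\big\}.$$

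The restriction $q=0$ gives Shibata's bound, so $L_n^*$ never exceeds that bound.

**LEMMA 2.1.** *Under* (A.1)–(A.4), $NL_n^*\to\infty$.

**PROOF.** Otherwise there is a subsequence along which $p$ and $q$ are fixed and $\phi_n/\theta_n\to A$ coefficientwise. The coefficients of $\theta_n$ are bounded by $2^q$, so we may suppose that $\theta_n\to\theta$, where $\theta(0)=1$. Then $\theta A=\lim\phi_n$ is a polynomial, contrary to (A.4). ∎

An *estimate* $\hat A_n$ is any real, square summable power series which is a measurable function of $x_1,\dots,x_n$.

**DEFINITION 2.2.** Fix $c$, $\{K_n\}$ and $\{\Omega_k\}$. Let $\gamma^*\le\infty$ be the infimum of the numbers $\gamma$ for which some sequence of estimates satisfies

$$\lim_{n\to\infty}P\big(\|\hat A_n-A\|_R^2\le\gamma L_n^*\big)=1$$

for every process obeying (A.1) and (A.4).

No uniformity over processes is demanded. A lower bound for $\gamma^*$ must therefore defeat each sequence of estimates at one fixed process.

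## 3. Asymptotic efficiency of an arbitrary estimate

In this section $\sigma=1$, and $C,C_0,c_1,c_2$ are positive absolute constants. We first extract many nearly orthogonal filters from an arbitrary region.

**LEMMA 3.1.** *Let $J\le J(\Omega)$ be finite. There are at least $J/C_0$ functions of the form*

$$g_l(z)=\mathrm{const}\cdot\frac{1-z\operatorname{Re}\lambda_l}{(1-\lambda_lz)(1-\bar\lambda_lz)},\qquad\lambda_l\in\Omega,$$

*such that $\|g_l\|=1$ and, for every real square summable $y$,*

$$\sum_l\langle y,g_l\rangle^2\le C_0\|y\|^2.\tag{3.1}$$

*Here the inner product is Euclidean.*

**PROOF.** For a dyadic arc $I$ of the unit circle, of normalized length $|I|$, consider the box

$$\{re^{i\omega}:\ e^{i\omega}\in I,\ |I|/2<1-r\le|I|\}.$$

These boxes partition $\mathbb D$, and each is covered by a bounded number of discs (2.1). Hence there is a finite family of at least $J/C$ arcs whose boxes meet $\Omega$.

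Under inclusion this family is a forest. A finite forest has more leaves than vertices with two or more children. So at least half of the arcs have at most one child. Retain these arcs, and choose a point $\lambda_l\in\Omega$ in the box of each.

Removing from a retained arc its child, if there is one, leaves at least half of the arc. The remaining sets are pairwise disjoint. Consequently the retained arcs contained in any arc $I'$ have total length at most $2|I'|$.

It follows that the measure $\sum_l(1-|\lambda_l|^2)\delta_{\lambda_l}$ gives mass at most $C|I'|$ to $\{re^{i\omega}:e^{i\omega}\in I',\,1-r\le|I'|\}$, for every arc $I'$. For a measure with this property, the embedding theorem of Carleson (1962) states that

$$\sum_l(1-|\lambda_l|^2)|y(\lambda_l)|^2\le C\|y\|^2 .$$

Before normalization, $g_l$ equals $\sum_{j\ge0}\operatorname{Re}(\lambda_l^j)z^j$. Its inner product with $y$ is $\operatorname{Re}y(\lambda_l)$, and its squared norm is

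$$\tfrac12(1-|\lambda_l|^2)^{-1}+\tfrac12\operatorname{Re}(1-\lambda_l^2)^{-1}\ge\tfrac12(1-|\lambda_l|^2)^{-1}.$$

This proves (3.1). ∎

For $0<\tau\le\frac12$, let $\mathcal U_\tau=\{A:\sum_{j\ge1}|a_j|<\tau\}$, with the $\ell^1$ metric.

The next proof hides a few of the functions $g_l$ behind a long autoregression. The logarithmic cost of finding an unknown location is familiar from Donoho and Johnstone (1994). The entropy inequality is used as in Russo and Zou (2016).

**PROPOSITION 3.1.** *There is $c_1>0$ with the following property. Assume* (A.2) *and* (A.3), *and let $0<\gamma<1+c_1\log(1+\nu)$. For every sufficiently small $\tau$ there is $\pi_0>0$ such that, for any sequence of estimates and any polynomial $A_0\in\mathcal U_\tau$, one can find $A^{(n)}\to A_0$ in $\mathcal U_\tau$ for which*

$$P_A\big(\|\hat A_n-A\|_R^2>\gamma L_n^*\big)>\pi_0\tag{3.2}$$

*at $A=A^{(n)}$, for all large $n$.*

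**PROOF.** Fix integers $k\ge\max(1,2\deg A_0)$, $0\le s\le k/8$ and $M\ge2$ with $sM\le J_k/C_0$. Put $r=k-4s$. Apply Lemma 3.1 to $\Omega_k$, and form $s$ disjoint blocks of $M$ functions each.

Consider the random filter

$$A=A_0+n^{-1/2}\Big(\sum_{j=1}^rt_jz^j+z^{r+1}U\Big),\qquad U=h\sum_{i=1}^s\pm g_{l_i}.\tag{3.3}$$

The index $l_i$ is uniform on the $i$th block, and the signs are symmetric. Each $t_j$ has density $\tau\cos^2(\pi\tau t/2)$ on $|t|\le1/\tau$. All these variables are independent. The amplitude $h$ will be chosen below.

We have $E\|U\|^2=sh^2$. By the dual form of (3.1), $\|U\|^2\le C_0sh^2$ always.

The filter (3.3) is of the form $\phi/\theta$ with $p=r+2s$, $q=2s$ and $\theta\in\Theta_{p,q}$, so that $p+q=k$. Let $n\to\infty$ with everything else fixed. Uniformly over the support of the prior, $A\to A_0$ in $\ell^1$ and $n\|TA-A\|^2\to0$. Therefore

$$nL_n^*\le k+o(1).\tag{3.4}$$

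From the coefficients of $n^{1/2}(\hat A_n-A_0)$ we read off estimates $\hat t_j$ and $\hat U$. Project them on $|t|\le1/\tau$ and on the ball $\|U\|^2\le C_0sh^2$, respectively. Then

$$n\|\hat A_n-A\|_R^2\ge X:=(1+\tau)^{-2}\Big\{\sum_{j=1}^r(\hat t_j-t_j)^2+\|\hat U-U\|^2\Big\}.\tag{3.5}$$

We evaluate the two parts of $EX$.

(i) The covariance matrix $\Sigma$ of the sample is the Toeplitz matrix with symbol $|A|^{-2}$. An $n\times n$ Toeplitz matrix has squared Frobenius norm at most $n$ times the mean square of its symbol. The derivative of $|A|^{-2}$ with respect to $t_j$ is $-2n^{-1/2}|A|^{-4}\operatorname{Re}(\bar Az^j)$. Thus the Fisher information for $t_j$ satisfies

$$\tfrac12\operatorname{tr}\{(\Sigma^{-1}\partial\Sigma/\partial t_j)^2\}\le2(1+\tau)^4(1-\tau)^{-8}(2^{-1/2}+\tau)^2\le1+C\tau .$$

The prior has Fisher information $\pi^2\tau^2$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by the reciprocal of the sum of the two informations. Applied conditionally on the other parameters, it gives

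$$E(\hat t_j-t_j)^2\ge1-C\tau.$$

(ii) Suppose $s\ge1$. For $v\in\mathbb R^M$,

$$M^{-1}\sum_l\cosh v_l\le\exp(2\|v\|^2/\log M).\tag{3.6}$$

Indeed, if $\max|v_l|\ge\frac12\log M$, bound the left side by $\exp(\max|v_l|)$. Otherwise use $\cosh v_l\le1+\frac12M^{1/2}v_l^2$.

Let $P$ be the joint law of the parameters and the sample. Let $P'$ be the law with the same prior, but with the sample generated from (3.3) with $U$ replaced by $0$. All covariance matrices involved have eigenvalues in $[4/9,4]$. The Kullback–Leibler divergence between two such Gaussian laws is at most $C$ times the squared Frobenius distance of their covariance matrices. Hence

$$\mathrm{KL}(P,P')\le CE\|U\|^2=Csh^2.$$

Under $P'$, $U$ is independent of $\hat U$. By the entropy inequality, (3.6) and (3.1), we have for every $b>0$

$$bE\langle\hat U,U\rangle\le\mathrm{KL}(P,P')+\log E'e^{b\langle\hat U,U\rangle}\le Csh^2+2C_0^2b^2sh^4/\log M .$$

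Take $b=(\log M)^{1/2}/h$ and $h^2=2c_2\log M$. If $c_2$ is small enough, then $E\langle\hat U,U\rangle\le sh^2/4$. Consequently

$$E\|\hat U-U\|^2\ge sh^2/2=c_2s\log M .$$

Now fix an integer $M_0\ge2$ with $c_2\log M_0\ge8$. For $M\ge M_0$, (i) and (ii) give

$$(1+\tau)^2EX\ge(1-C\tau)k+\tfrac12c_2s\log M.\tag{3.7}$$

If $\nu=0$, put $\nu'=0$. Otherwise take any $0<\nu'<\nu$. There are arbitrarily large $k$ with $J_k\ge\nu'k$. For these $k$, choose

$$(s,M)=\begin{cases}\big(\lfloor\nu'k/(C_0M_0)\rfloor,\ M_0\big)&\text{if }\nu'\le C_0M_0/8,\\ \big(\lfloor k/8\rfloor,\ \lfloor8\nu'/C_0\rfloor\big)&\text{otherwise.}\end{cases}$$

In both cases the last term of (3.7) is at least $c_1k\log(1+\nu')$ for large $k$, with an absolute constant $c_1$.

By choosing first $\nu'$ and then $\tau$, we obtain numbers $\gamma<\gamma'<\gamma''$ such that $EX\ge\gamma''k$. Also $X\le b_0k$, where $b_0=4\tau^{-2}+C_0h^2$ does not depend on $k$, $n$, $A_0$ or the estimate. Hence

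$$P(X>\gamma'k)\ge(\gamma''-\gamma')/b_0=:2\pi_0 .$$

For each large $n$, the same inequality holds conditionally on some point $A^{(n)}$ in the support of the prior. Together with (3.4) and (3.5), this proves (3.2). ∎

**THEOREM 3.1.** *Assume* (A.2) *and* (A.3). *For every $c>1$,*

$$\gamma^*\ge1+c_1\log(1+\nu).$$

*More precisely, let $\gamma>0$ be less than the right side. For every sequence of estimates there is a process satisfying* (A.1), (A.4) *and $\sum|a_j|<\infty$ for which*

$$\limsup_{n\to\infty}P\big(\|\hat A_n-A\|_R^2>\gamma L_n^*\big)>0.$$

**PROOF.** Take $\tau<1-1/c$ in Proposition 3.1, so that (A.1) holds throughout $\mathcal U_\tau$. Let $O_n$ be the set of $A\in\mathcal U_\tau$ satisfying (3.2).

For each value of the sample, the density and the loss are continuous in $A$. The bound $L_n^*$ is an infimum of continuous functions of $A$, so it is upper semicontinuous. By Fatou's lemma, $O_n$ is open.

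Polynomials are dense in $\mathcal U_\tau$. Proposition 3.1 therefore shows that $\bigcup_{n\ge j}O_n$ is dense for every $j$. Thus the set of $A$ which lie in infinitely many $O_n$ is residual.

The rational functions of degree at most $d$ form a closed set. This set has empty interior, since adding a nonzero multiple of $z^{2d+1}$ to one of its members produces a function outside it. So the rational functions form a meagre set, and Baire's theorem supplies the required $A$. ∎

## 4. Asymptotically efficient selection of the model

We begin with the geometric fact behind the construction: moving average polynomials have small entropy when they are compared by their *ratios*. The proof combines an expansion of multipole type (compare Greengard and Rokhlin (1987)) with the classical count of Lipschitz functions (Kolmogorov and Tikhomirov (1959)).

**LEMMA 4.1.** *Let $J=J(\Omega)<\infty$, $J'=\min(J,k)$ and $0<\varepsilon\le\frac14$. The polynomials $\prod_{i=1}^k(1-\lambda_iz)$, $\lambda_i\in\Omega$, can be divided into classes so that $\|\theta/W-1\|_\infty\le\varepsilon$ whenever $\theta$ and $W$ are in the same class. The logarithm of the number of classes is at most*

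$$CJ'\{\log^2(e+k/J')+\log(e+J/J')+1/\varepsilon\},\tag{4.1}$$

*where $C$ is absolute.*

**PROOF.** Cover $\Omega$ by discs (2.1) with centres $\mu_1,\dots,\mu_J$, and put $b_i(z)=(z-\bar\mu_i)/(1-\mu_iz)$. On the unit circle, $|b_i|=1$ and $\int_0^{2\pi}|b_i'|\,d\omega=2\pi$.

A point of the $i$th disc can be written as $\lambda=(\mu_i+w)/(1+\bar\mu_iw)$ with $|w|\le\frac12$. Then

$$1-\lambda z=(1-\mu_iz)(1-wb_i(z))/(1+\bar\mu_iw).$$

Assign each inverse root of $\theta$ to a disc containing it. Let $q_i$ be the number assigned to the $i$th disc, and let $s_{il}$ be the sum of $w^l$ over these roots. We have $|s_{il}|\le q_i2^{-l}$ and

$$\frac{\theta'(z)}{\theta(z)}=-\sum_i\frac{q_i\mu_i}{1-\mu_iz}-\sum_ib_i'(z)\sum_{l\ge1}s_{il}b_i(z)^{l-1}.\tag{4.2}$$

The *type* of $\theta$ consists of the vector $(q_i)$ together with the real and imaginary parts of $s_{il}$, rounded down to multiples of $2^{-l}$, for $q_i>0$ and $l\le\lceil\log_2q_i\rceil$.

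There are at most $\binom{k+J}{J'}\le\{e(k+J)/J'\}^{J'}$ vectors $(q_i)$, and each has at most $J'$ nonzero entries. For a given vector, the logarithm of the number of roundings is at most

$$C\sum_{q_i>0}\log^2(e+q_i)\le CJ'\log^2(e+k/J'),$$

by concavity. The types thus account for the first two terms in (4.1).

Fix a type and a polynomial $\theta^\circ$ of that type. For any $\theta$ of the same type, $\sum_l|s_{il}-s_{il}^\circ|\le\sqrt2+2<4$. By (4.2), the function $F(\omega)=\log(\theta/\theta^\circ)(e^{i\omega})$ satisfies

$$|F'(\omega)|\le\psi(\omega):=4\sum_{q_i>0}|b_i'(e^{i\omega})|,\qquad\int_0^{2\pi}\psi\,d\omega\le8\pi J'.$$

Here we use the branch of the logarithm which vanishes at $z=0$. Then $F$ has mean zero, so $|F|\le8\pi J'$. Note that $\psi$ depends only on the type.

Cut $[0,2\pi]$ into at most $CJ'/\varepsilon$ intervals, on each of which $\int\psi\le\varepsilon/16$. Round the values of $F$ at their endpoints to a square grid of mesh $\varepsilon/16$. The first rounded value has at most $(CJ'/\varepsilon)^2$ possibilities. Each later one has a bounded number, given its predecessor.

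This divides the type into at most $\exp(CJ'/\varepsilon)$ classes. Within a class, the logarithms of any two polynomials differ by at most $\varepsilon/2$ on the circle, and hence in the disc. Since $e^{\varepsilon/2}-1\le\varepsilon$, the lemma follows. ∎

We now define the selection. Suppose $\nu<\infty$, so that every $J_k$ is finite, and let $0<\varepsilon_k\le\frac14$ be given.

For $p+q=k$, apply Lemma 4.1 to $\Omega_k$ with $\varepsilon=\varepsilon_k$. Since $0\in\Omega_k$, the classes cover $\Theta_{p,q}$. Choose one member of $\Theta_{p,q}$ from each class which meets it, and call the resulting finite set $\mathcal W_{p,q}$.

A *candidate* is a triple $m=(p,q,W)$ with $1\le k=p+q\le K$ and $W\in\mathcal W_{p,q}$. Put

$$\ell_k=\log\max_{p+q=k}|\mathcal W_{p,q}|+3\log(k+1),\qquad\text{so that}\qquad\sum_me^{-\ell_k}\le1.\tag{4.3}$$

When $\nu=0$ we take $\varepsilon_k=\min\{\frac14,(J_k/k)^{1/2}\}$. Then (4.1) gives

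$$\varepsilon_k\to0,\qquad\ell_k/k\to0.\tag{4.4}$$

Let $\Theta_m$ be the compact set of real polynomials $\theta$ of degree at most $q$ with $\theta(0)=1$ and $\|\theta/W-1\|_\infty\le\varepsilon_k$. Define the real linear spaces

$$V_{m,j}=\{T(P/W^{j+2}):\ \deg P\le(j+1)k,\ P(0)=0\},\qquad j\ge0 .$$

The space $V_m=V_{m,0}$ has dimension exactly $k$. For a polynomial $G$ of degree at most $K$, put

$$s^2(G)=N^{-1}\sum_{t=K+1}^n(G(B)x_t)^2 .$$

The procedure has three steps.

1. Let $\tilde A_m$ minimize $s^2$ over $\{T(\phi/\theta):\phi\in\Phi_p,\ \theta\in\Theta_m\}$. Put $\tilde\sigma_m^2=s^2(\tilde A_m)$.
2. Let $\hat A_m$ minimize $s^2$ over $\tilde A_m+V_m$. Put $\hat\sigma_m^2=s^2(\hat A_m)$.
3. Let $\hat m$ minimize
$$S_n(m)=(N+2k)\hat\sigma_m^2+\varepsilon_kN(\tilde\sigma_m^2-\hat\sigma_m^2).\tag{4.5}$$

The minima exist whenever the sample covariance matrix of order $K$ is nonsingular. Minimizers are chosen measurably. The procedure does not involve $c$ or $\sigma^2$.

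The second step regresses the residuals on $k$ lags of the series filtered by $1/W^2$. It resembles the prefiltering of Steiglitz and McBride (1965) and the last stage of Hannan and Rissanen (1982). Its purpose here is to make the fit use exactly $k$ degrees of freedom, even when poles and zeros cancel. If $q=0$, the step changes nothing and (4.5) is Shibata's statistic.

For the analysis we may take $\sigma=1$. From now on $C$, and the constants implied by $O(\cdot)$ in the proofs, depend only on $c$.

Let $\mathcal E$ be the space of real polynomials of degree at most $K$ which vanish at $0$. Give it the norm $|u|=\|u\|_R$ and the corresponding inner product. Write $\Pi_V$ for the orthogonal projection on a subspace $V$.

Let $A_K$ be the point of $1+\mathcal E$ nearest to $A$, and put $\beta=N\|A_K-A\|_R^2$. Then $\beta=o(N)$. To a filter $G\in1+\mathcal E$ we attach the coordinate $u=N^{1/2}(G-A_K)$. We have

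$$N\|G-A\|_R^2=|u|^2+\beta,\qquad Q(u):=N\{s^2(G)-s^2(A_K)\}=\langle u,\Gamma u\rangle-2\langle Z+Y,u\rangle.\tag{4.6}$$

The symmetric operator $\Gamma$ and the vectors $Z,Y$ are defined by

$$\langle u,\Gamma u\rangle=N^{-1}\sum(u(B)x_t)^2,\qquad\langle Z,u\rangle=-N^{-1/2}\sum e_t\,u(B)x_t,$$

$$\langle Y,u\rangle=-N^{-1/2}\sum w_t\,u(B)x_t,\qquad w_t=(A_K-A)(B)x_t,$$

with sums over $K<t\le n$.

**LEMMA 4.2.** *Assume* (A.1) *and* (A.2). *There is a sequence $\delta=\delta_n\to0$, with $\delta\ge K/N$, such that the event*

$$\mathcal G_n=\{\|\Gamma-I\|\le\delta,\ \ |Y|\le\delta\beta^{1/2},\ \ |s^2(A_K)-1|\le\delta\}$$

*has probability tending to one.*

**PROOF.** Let $\hat R$ be the matrix with entries $N^{-1}\sum_{t=K+1}^nx_{t-i}x_{t-j}$, $1\le i,j\le K$. By (2.2), $\|\Gamma-I\|\le c^2\|\hat R-E\hat R\|$.

Replace $x_t$ by zero outside $1\le t<n$, and extend the summation to all integers $t$. This gives a Toeplitz matrix $\tilde R=(\tilde r_{i-j})$. The added terms involve only the first and the last $K-1$ of these observations. Parseval's identity gives

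$$0\le\tilde R-\hat R\le N^{-1}(H_1+H_2)I,$$

where $H_1$ and $H_2$ are the suprema over $\omega$ of $|\sum x_te^{it\omega}|^2$, the sums being taken over these two blocks.

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $K$ is at most twice its maximum on a grid of $CK$ points. Each block sum is Gaussian with variance at most $c^2K$. Hence $E(H_1+H_2)\le CK\log n=o(N)$.

Next,

$$\|\tilde R-E\tilde R\|\le\sup_\omega\Big|\sum_{|l|<K}(\tilde r_l-E\tilde r_l)e^{il\omega}\Big|.$$

For fixed $\omega$, the sum is a centred Gaussian quadratic form. Its matrix has norm at most $2K/N$ and squared Frobenius norm at most $2Kn/N^2$. The covariance matrix of the sample has norm at most $c^2$. By the Hanson–Wright inequality, the form exceeds $C\{(K\log n/N)^{1/2}+K\log n/N\}$ in modulus with probability at most $2n^{-2}$. A union bound over the grid shows that $\|\Gamma-I\|\to0$ in probability.

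For jointly Gaussian centred vectors $y$ and $w$, the fourth moment formula gives

$$\operatorname{Var}(y'w)\le2\|\operatorname{Cov}y\|\operatorname{tr}\operatorname{Cov}w.$$

Now $Ew_t^2=\beta/N$, and $w_t$ is uncorrelated with $x_{t-1},\dots,x_{t-K}$. Thus $E\langle Y,z^j\rangle^2\le2c^2\beta/N$ for $1\le j\le K$, and $E|Y|^2\le C\beta K/N$. This is essentially Lemma 3.1 of Shibata (1980).

Finally, $s^2(A_K)=N^{-1}\sum(e_t+w_t)^2\to1$ in probability. It suffices to let $\delta_n$ decrease slowly enough. ∎

We take $n$ so large that $\delta\le\frac14$. The next lemma uses the standard device of completing the quadratic variation of a martingale.

**LEMMA 4.3.** *Under the same assumptions, for any nonrandom subspace $V\subset\mathcal E$ of dimension $d$ and any $x\ge1$,*

$$P\Big(\mathcal G_n,\ \big||\Pi_VZ|-d^{1/2}\big|>C\{(\delta d)^{1/2}+x^{1/2}\}\Big)\le3e^{-x}.$$

**PROOF.** Write $Z=\sum X_te_t$ and $\Gamma=\sum X_t\otimes X_t$, where $X_t\in\mathcal E$ is determined by the observations before time $t$. Replace $X_t$ by zero unless $\sum_{s\le t}X_s\otimes X_s\le(1+\delta)I$. Call the resulting sums $Z'$ and $\Gamma'$. They equal $Z$ and $\Gamma$ on $\mathcal G_n$, and $\Gamma'\le(1+\delta)I$ always.

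Successive conditioning gives

$$E\exp\{i\langle u,Z'\rangle+\tfrac12\langle u,\Gamma'u\rangle\}=1.$$

Let $\zeta$ be a standard Gaussian vector in $\mathcal E$, independent of the process, and put $D=\{(1+\delta)I-\Gamma'\}^{1/2}$. The last identity shows that

$$\xi=(1+\delta)^{-1/2}(Z'+D\zeta)$$

has the standard Gaussian characteristic function.

On $\mathcal G_n$ we have $Z=(1+\delta)^{1/2}\xi-D\zeta$ and $\|D\|^2\le2\delta$. By Gaussian concentration,

$$\big||\Pi_V\xi|-d^{1/2}\big|\le1+(2x)^{1/2}$$

except with probability $2e^{-x}$. Conditionally on the process,

$$|\Pi_VD\zeta|\le\|D\|\{d^{1/2}+(2x)^{1/2}\}$$

except with probability $e^{-x}$. The two bounds prove the lemma. ∎

The following lemma says that every chord of a local model makes a small angle with the single space $V_m$. It requires no lower bound on the information matrix.

**LEMMA 4.4.** *Assume* (A.1). *Let $\theta_1,\theta_2\in\Theta_m$ and $i\in\{0,2\}$. Let $y=T\{P/(\theta_1\theta_2W^i)\}$, where $\deg P\le(i+1)k$ and $P(0)=0$. Then*

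$$y=\sum_{j\ge0}v_j,\qquad v_j\in V_{m,i+j},\qquad|v_j|\le2c^2(j+1)\varepsilon_k^j|y|.$$

**PROOF.** Put $h_l=1-\theta_l/W$ for $l=1,2$, and $f_j=\sum_{r=0}^jh_1^rh_2^{j-r}$. Then $W^jf_j$ is a polynomial of degree at most $jk$. Moreover,

$$\|f_j\|_\infty\le(j+1)\varepsilon_k^j,\qquad\sum_jf_j=W^2/(\theta_1\theta_2).$$

Hence $v_j=T(Pf_j/W^{i+2})$ belongs to $V_{m,i+j}$, and $\sum v_j=y$.

Since $T(fg)=T(f\,Tg)$ for power series, we also have $v_j=T\{f_j(1-h_1)(1-h_2)y\}$. Therefore $\|v_j\|\le(5/4)^2(j+1)\varepsilon_k^j\|y\|$. Apply (2.2). ∎

Let $\tilde u_m$ and $\hat u_m$ be the coordinates of $\tilde A_m$ and $\hat A_m$. Let $u_m^\circ$ be the coordinate of a filter $T(\phi/\theta)$, $\phi\in\Phi_p$, $\theta\in\Theta_m$, nearest to $A$. It is nonrandom. Put

$$u_m^\perp=u_m^\circ-\Pi_{V_m}u_m^\circ,\qquad\Lambda_m=k+|u_m^\perp|^2+\varepsilon_k|u_m^\circ|^2+\beta,$$

$$S_n^*(m)=S_n(m)-Ns^2(A_K)+\beta.$$

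Thus $\hat m$ also minimizes $S_n^*$. Every $\theta\in\Theta_{p,q}$ lies in $\Theta_m$ for some $m=(p,q,W)$, so

$$\min_m\,(k+|u_m^\circ|^2+\beta)\le NL_n^*.\tag{4.7}$$

Finally, let $\mathcal S_m$ be the nonrandom set of coordinates of the filters $T(\phi/\theta)+v$, with $\phi\in\Phi_p$, $\theta\in\Theta_m$ and $v\in V_m$. It contains $u_m^\circ$, $\tilde u_m$ and $\hat u_m$.

**PROPOSITION 4.1.** *Assume* (A.1)–(A.3) *and $\nu<\infty$. For $x\ge1$ put*

$$\Delta_k^2=k+\ell_k+x+\delta^2\beta,\qquad\eta_k=\delta^{1/2}+\varepsilon_k^{1/2}+\{(\ell_k+x)/k\}^{1/2}.$$

*With probability at least $P(\mathcal G_n)-11e^{-x}$, the event $\mathcal G_n$ occurs and the following statements hold for all candidates simultaneously.*

(i) *For all $u\in\mathcal S_m$ and $0<\alpha<1$,*

$$|Q(u)-|u|^2|\le(\delta+\alpha)|u|^2+C\Delta_k^2/\alpha.\tag{4.8}$$

(ii) *If $\eta_k\le1$, then*

$$|\hat u_m|^2=k+|u_m^\perp|^2+O(\eta_k\Lambda_m),\qquad S_n^*(m)=\Lambda_m+O(\eta_k\Lambda_m).\tag{4.9}$$

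**PROOF.** Choose a nonrandom $u_m^\dagger\in\mathcal S_m$ such that $|u_m^\dagger|\le|u|+1$ for all $u\in\mathcal S_m$.

Apply Lemma 4.3 to each $V_{m,j}$ at level $\ell_k+x+j$. Apply it also to the lines spanned by $u_m^\dagger$ and $u_m^\perp$ at level $\ell_k+x$. By (4.3), outside a part of $\mathcal G_n$ of probability at most $11e^{-x}$, we have for all $m$ and $j$

$$\begin{gathered}|\Pi_{V_{m,j}}Z|\le C(j+1)^{1/2}\Delta_k,\qquad\big||\Pi_{V_m}Z|-k^{1/2}\big|\le C\eta_kk^{1/2},\\|\langle Z,u\rangle|\le C(\ell_k+x)^{1/2}|u|\quad\text{for }u=u_m^\dagger,\ u_m^\perp.\end{gathered}\tag{4.10}$$

We work on this event and omit the subscripts $m$ and $k$.

(i) For $u\in\mathcal S$, the difference $u-u^\dagger$ has the form required in Lemma 4.4 with $i=2$. Summing the series and using (4.10), we get $|\langle Z,u-u^\dagger\rangle|\le C\Delta|u-u^\dagger|$. Hence

$$|\langle Z+Y,u\rangle|\le C\Delta(|u|+1).$$

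Since $\Delta\ge1$, (4.8) follows from (4.6).

(ii) Now $\Delta^2\le2\Lambda$. By definition, $Q(\tilde u)\le Q(u^\circ)$ and $|\tilde u|\ge|u^\circ|$. Using (4.8) first with $\alpha=\frac14$ and then with $\alpha=\varepsilon^{1/2}$, we obtain

$$|\tilde u|^2\le3|u^\circ|^2+C\Delta^2\le C\Lambda/\varepsilon,\qquad\varepsilon Q(\tilde u)=\varepsilon|u^\circ|^2+O(\eta\Lambda).\tag{4.11}$$

Apply Lemma 4.4 with $i=0$ to $y=\tilde u-u^\circ$, and put $w=\sum_{j\ge1}v_j$. By (4.10) and (4.11),

$$|w|\le C\varepsilon|y|\le C\eta\Lambda^{1/2},\qquad|\langle Z+Y,w\rangle|\le C\varepsilon\Delta|y|\le C\eta\Lambda.\tag{4.12}$$

Since $v_0\in V$, we have $\tilde u+V=u^\perp+w+V$. Write $\hat u=u^\perp+w+v$ with $v\in V$. The normal equations of the second step are

$$\Pi_V\Gamma v=\Pi_V(Z+Y)-\Pi_V(\Gamma-I)u^\perp-\Pi_V\Gamma w.$$

They imply $|v-\Pi_VZ|\le C\eta\Lambda^{1/2}$. Also $|\Pi_VZ|^2=k+O(\eta k)$, and $u^\perp$ is orthogonal to $V$. This gives the first relation in (4.9).

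By (4.10) and (4.12),

$$\langle Z+Y,\hat u\rangle=\langle Z+Y,u^\perp\rangle+\langle Z+Y,w\rangle+\langle\Pi_V(Z+Y),v\rangle=k+O(\eta\Lambda).$$

Consequently

$$Q(\hat u)=|u^\perp|^2-k+O(\eta\Lambda).$$

Since $\hat\sigma_m^2=s^2(A_K)+Q(\hat u)/N$ and $k/N\le\delta$, we also have $2k\hat\sigma_m^2=2k+O(\eta\Lambda)$. Substitute these relations and (4.11) into the identity

$$S_n^*(m)=(1-\varepsilon)Q(\hat u)+\varepsilon Q(\tilde u)+2k\hat\sigma_m^2+\beta.\tag{4.13}$$

The second relation in (4.9) follows. ∎

**THEOREM 4.1** *(Asymptotic efficiency of $\hat m$). Assume* (A.1)–(A.3) *and $\nu=0$. For every $\epsilon>0$ there is a finite constant $C'$ such that*

$$\liminf_{n\to\infty}P\big(\|\hat A_{\hat m}-A\|_R^2\le(1+\epsilon)L_n^*+C'\sigma^2/N\big)\ge1-\epsilon.\tag{4.14}$$

*If* (A.4) *also holds, then for every $\epsilon>0$,*

$$\lim_{n\to\infty}P\big(\|\hat A_{\hat m}-A\|_R^2\le(1+\epsilon)L_n^*\big)=1.$$

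**PROOF.** Fix $x\ge1$ with $11e^{-x}\le\epsilon$, and fix a small $\alpha>0$. By (4.4), there is $k_0$ such that $\eta_k\le\alpha$ for all $k\ge k_0$ and all large $n$.

We claim that, for large $n$ and on the event of Proposition 4.1, every candidate satisfies

$$(1-C\alpha)(|\hat u_m|^2+\beta)-C''\le S_n^*(m)\le(1+C\alpha)(k+|u_m^\circ|^2+\beta)+C'',\tag{4.15}$$

where $C''$ does not depend on $n$ or $m$.

For $k\ge k_0$ this follows from (4.9), because $|u_m^\perp|\le|u_m^\circ|$ and $\varepsilon_k\le\alpha$.

For $k<k_0$, the quantity $C\Delta_k^2/\alpha$ is at most a constant plus $\alpha\beta$ when $n$ is large. From (4.13) and $Q(\hat u_m)\le Q(\tilde u_m)\le Q(u_m^\circ)$ we have

$$Q(\hat u_m)+\beta\le S_n^*(m)\le Q(u_m^\circ)+2\delta|Q(u_m^\circ)|+2k(1+\delta)+\beta.$$

Thus (4.15) follows from (4.8).

Use the left inequality of (4.15) at $\hat m$, and the right inequality at a minimizer in (4.7). By (4.6), this proves (4.14) if $\alpha$ is small enough. The last assertion follows from Lemma 2.1, since $\epsilon$ in (4.14) is arbitrary. ∎

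When $0<\nu<\infty$, the first step of the procedure suffices to reach the order of the lower bound.

**THEOREM 4.2.** *Assume* (A.2), (A.3) *and $\nu<\infty$. Then $\gamma^*\le C\log(2+\nu)$, where $C$ depends only on $c$.*

**PROOF.** Take $\varepsilon_k=\frac14$. By (4.1),

$$k+\ell_k\le Ck\log(2+\nu)+C'$$

for all $k$, with a constant $C'$ depending on the regions. By (4.8) with $\alpha=\frac14$, there is $C_1=C_1(c)$ such that

$$|Q(u)-|u|^2|\le\tfrac12|u|^2+C_1\Delta_k^2,\qquad u\in\mathcal S_m,$$

on the event of Proposition 4.1.

Let $\bar\sigma^2$ be the minimum of $s^2$ over $1+\mathcal E$. Since $E|Z|^2=K$ and $\beta=o(N)$, (4.6) and Lemma 4.2 show that $\bar\sigma^2\to1$ in probability.

Select $\tilde m$ to minimize $N\tilde\sigma_m^2+2C_1(k+\ell_k)\bar\sigma^2$. If $\frac12\le\bar\sigma^2\le2$, the last display gives

$$\tfrac12|\tilde u_{\tilde m}|^2\le\min_m\big\{\tfrac32|u_m^\circ|^2+5C_1(k+\ell_k)\big\}+2C_1(x+\beta).$$

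By (4.6) and (4.7),

$$N\|\tilde A_{\tilde m}-A\|_R^2\le C\log(2+\nu)NL_n^*+C(C'+x).$$

Apply Lemma 2.1, and then let $x\to\infty$. ∎

Theorems 3.1, 4.1 and 4.2 together give the characterization.

**COROLLARY 4.1.** *Assume* (A.2) *and* (A.3), *and let $c>1$. Then*

$$\gamma^*=1\ \text{ if }\nu=0,\qquad1<\gamma^*<\infty\ \text{ if }0<\nu<\infty,\qquad\gamma^*=\infty\ \text{ if }\nu=\infty.$$

*In every case, $1+c_1\log(1+\nu)\le\gamma^*\le C\log(2+\nu)$.*

**EXAMPLE 4.1.** Let $0<d_k\le1$ be nonincreasing.

CASE I. *Complex roots.* If $\Omega_k=\{|\lambda|\le1-d_k\}$, then $J_k$ is of order $1/d_k$. Hence $\gamma^*=1$ exactly when $kd_k\to\infty$, and $\gamma^*<\infty$ exactly when $\liminf kd_k>0$. In particular, the bound is attained under any fixed margin of invertibility. For $\Omega_k=\mathbb D$ we have $\gamma^*=\infty$.

CASE II. *Real roots.* If $\Omega_k=[-1+d_k,1-d_k]$, then $J_k$ is of order $\log(2/d_k)$. Hence $\gamma^*=1$ exactly when $\log(1/d_k)=o(k)$. Real roots may thus approach the circle at any subexponential speed without loss of efficiency.

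**EXAMPLE 4.2.** The gain over autoregression can be large. Take $K=\lfloor n/\log^2n\rfloor$ and

$$\Omega_k=\{|\lambda|\le1-k^{-1/2}\}\cup[0,1-e^{-\sqrt k}].$$

Then $J_k=O(k^{1/2})$, and Theorem 4.1 applies.

For an invertible moving average process of finite positive order, (4.14) gives a loss of order $O_p(1/n)$. The autoregressive bound for such a process is of order $(\log n)/n$; compare Example 4.1 of Shibata (1980).

Next let $a_j=a_*j^{-1-\kappa}$, where $\kappa>0$, $a_*\ne0$ and $\sum|a_j|<1$. The autoregressive bound is of order $n^{-(1+2\kappa)/(2+2\kappa)}$. The same estimate $\hat A_{\hat m}$ has loss $O_p(n^{-1}\log^2n)$.

To see this, we use geometrically clustered poles, an idea going back to Newman (1964). We have

$$A(z)=1+\frac{a_*z}{\Gamma(1+\kappa)}\int_0^1\frac{(\log1/\lambda)^\kappa}{1-\lambda z}\,d\lambda ,$$

where $\Gamma$ now denotes the gamma function. Put $i_0=\lceil\log_2n\rceil$. The range $\lambda>1-2^{-i_0}$ contributes a function of norm $O(n^{-1/2-\kappa})$.

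Divide the remaining range into the intervals $[1-2^{-i},1-2^{-i-1}]$, $0\le i<i_0$. On the disc concentric with such an interval and of twice its radius, the map $\lambda\mapsto(1-\lambda z)^{-1}$ is analytic with norm $O(n^{1/2})$. Interpolation in $\lambda$ at $O(\log n)$ Chebyshev points therefore has error $O(1/n)$.

Integrating the interpolants gives $\phi/\theta$ with $p=q=O(\log^2n)$ and inverse roots in $[0,1-1/(2n)]$. These roots lie in $\Omega_{p+q}$ if the orders are taken to be a large enough multiple of $\log^2n$. Since $\|TA-A\|^2=o(1/n)$, it follows that $L_n^*=O(n^{-1}\log^2n)$.

## 5. Remarks and generalizations

The proof of Theorem 4.1 uses the sets $\Theta_{p,q}$ only through the nets $\mathcal W_{p,q}$ and the two properties (4.4). It therefore applies to any families of invertible polynomials which have such nets. For instance, the inverse roots may lie in any one of $e^{o(k)}$ regions whose covering numbers are uniformly $o(k)$. The region is then selected from the data as well.

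The lower bound in Section 3 differs in kind from Shibata's. His bound holds at every process and concerns selections among least squares autoregressions. Ours concerns all estimates, and holds along a subsequence of sample sizes at each process of a residual subset of $\mathcal U_\tau$. At particular processes an estimate may do better than $L_n^*$.

The estimate $\hat A_{\hat m}$ is a truncated rational filter, but after the regression step its degree may exceed the selected orders. Theorem 4.1 makes no assertion about Akaike's criterion applied to ordinary maximum likelihood ARMA fits. Nor is it a statement about computation: the number of candidates of order $k$ is subexponential in $k$, but need not be polynomial.

Normality is used in Lemmas 4.2 and 4.3, and the spectral bounds are used throughout. Non-Gaussian innovations, spectral densities with poles or zeros, and prediction of the observed realization are not covered by these proofs.
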